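# Worst-Case Receptive Fields of Convolutional Neural Processes for Finitely Dependent Priors on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural process predicts from the context data inside a window of side $R$. We study how much it must lose when the ground-truth process is stationary on $\mathbb Z^d$, has variance at most one, and is independent beyond distance $\ell$. Every input is observed with probability $p$ under Gaussian noise of variance $\sigma^2$. The loss is the expected Kullback–Leibler divergence at one target, so ignoring all data costs at most $\kappa=\frac12\log(1+\sigma^{-2})$.

If $p$ is uniformly distributed, the best window loses at most $\kappa(1-(1+\ell/R)^{-d})$. We construct priors which attain this bound asymptotically, constant included, when $\ell\to\infty$, $R\ge\ell$, and either $d=1$ and $R=o(\ell^2)$, or $d\ge2$ and $\log R=o(\ell)$. If $p\in(0,1)$ is fixed, then on the line a window of order $\ell^2$ is necessary and sufficient for a small constant loss in the worst case. For $d\ge2$, even a window of side $e^{c\ell}$ can lose nearly all of $\kappa$. Finally, for $d\ge2$ and small noise, one explicit prior with $\ell=1$ has loss at least $1/(6R^2)$, averaged over $p$, for all large $R$.

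**Outline.** Section 1 motivates the question, and Section 2 defines the loss. In Section 3, we construct *hashed processes*. Sections 4 and 5 use them to treat random and fixed context densities. Section 6 gives the explicit prior. The proofs are in the appendices.

**Attributions and relationship to prior work.** The question comes from Section 5.4 by Bruinsma (2022). Young (2026) analyses convolutional neural processes for Gaussian priors on grids, and Kong (2026) studies the cost of limited spatial context in a linear Gaussian model. Our loss is what Sigrist (2026) calls a locality gap.

The closest result that we know is by Sharan et al. (2018). They predict a sequence from its last $R$ values with average loss at most $I/R$, where $I$ is the information between past and future, and show that this order is optimal for hidden Markov models. Here the context surrounds the target, the dimension is arbitrary, and the prior must be finitely dependent. In this setting, we find that a bound of order $\ell/R$ is false at a fixed density.

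Several tools are borrowed. Lemma 2.4.(1) is the area theorem of coding theory (Ashikhmin et al., 2004), and Theorem 4.1.(1) is an area law in the spirit of Wolf et al. (2008). Hashed processes are multidimensional, time-invariant random trellis codes, which we analyse by soft covering (Wyner, 1975; Han and Verdú, 1993). The comparison of boundary terms with bulk fluctuations follows Imry and Ma (1975). The model of Section 6 is familiar from Dennis et al. (2002) and Rebeschini and van Handel (2015). Sang and Hsieh (2025) relate the corresponding decoding transition to slow decay of conditional mutual information. Our proof of a rate uses the disagreement argument of van den Berg (1993).

## 1 Introduction

Bruinsma (2022, Definition 5.6) says that a process $f$ has *receptive field size* $2\ell$ if, when conditioning on values of $f$, all values further than $\ell$ from the targets may be discarded. A similar definition applies to prediction maps. Theorem 5.7 of that work shows that translation-equivariant prediction maps with finite receptive fields generalise from short intervals to long ones. The thesis applies this to data by asserting that the posterior prediction map $\pi_f$ inherits the receptive field of $f$. It also proposes, as future work, to replace the strict definition by a decay condition.

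The inheritance holds for exact observations. The map $\pi_f$, however, conditions on *noisy* observations. We therefore ask which decay a finite receptive field of $f$ guarantees for $\pi_f$. Table 1 summarises the answer. All entries concern randomly drawn context sets, as in the neural process objective.

*Table 1: Worst-case loss of the best window of side $R\ge\ell$ over stationary priors of range $\ell$, for large $\ell$. Ignoring the data loses at most $\kappa$.*

| Context density | $d=1$ | $d\ge2$ |
|---|---|---|
| Uniform on $[0,1]$ (Thm 4.1) | $\sim\kappa\ell/(R+\ell)$ if $R=o(\ell^2)$ | $\sim\kappa(1-(1+\ell/R)^{-d})$ if $\log R=o(\ell)$ |
| Fixed in $(0,1)$ (Thms 5.1, 5.2) | $\to\kappa$ if $R/\ell^2\to0$; $\to0$ if $R/\ell^2\to\infty$ | $\to\kappa$ if $R\le e^{c\ell}$ |

The priors behind these lower bounds have receptive field size $2\ell$ in exactly the sense of Definition 5.6. An arbitrarily small, fixed amount of noise can thus turn a receptive field of order $\ell$ into one exponential in $\ell$.

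## 2 Technical Preliminaries

Let the input space be $\mathbb Z^d$ with the maximum distance. Fix $\sigma>0$ and set $\kappa=\frac12\log(1+\sigma^{-2})$. The observations are $y_x=f(x)+\varepsilon_x$, where the $\varepsilon_x\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. Independently, let $S$ contain every input with probability $p$, the *context density*. Denote discrete and differential entropy by $\mathbb H$. Entropies involving $S$ are always conditioned on $S$.

**Definition 2.1** (Range). *A process $f$ has* range $\ell$ *if $f|_A$ and $f|_B$ are independent whenever $A$ and $B$ are more than $\ell$ apart. Let $\mathcal F_\ell$ be the stationary processes with range $\ell$ and $\operatorname{var}f(0)\le1$.*

A process with receptive field size $2\ell$ has range $\ell$. For a finite set $W\ni0$, define

$$g_W(p)=\mathbb H\big(y_0\mid y_{S\cap W\setminus\{0\}}\big)-\mathbb H(\varepsilon_0).$$

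For $f\in\mathcal F_\ell$, this lies in $[0,\kappa]$ and is nonincreasing in $W$ and in $p$. Set $g_\infty(p)=\inf_Wg_W(p)$.

Consider the target $0$ and the context set $D=\{(x,y_x):x\in S\cap A\setminus\{0\}\}$ in a finite domain $A\supseteq W$. Let $P_0^\sigma\pi(D)$ denote the prediction for $y_0$ by a prediction map $\pi$. If this prediction depends only on the part $D|_W$ of $D$ in $W$, then

$$\mathbb E\,\mathrm{KL}\big(P_0^\sigma\pi_f(D),P_0^\sigma\pi(D)\big)=g_W(p)-g_A(p)+\mathbb E\,\mathrm{KL}\big(P_0^\sigma\pi_f(D|_W),P_0^\sigma\pi(D)\big).$$

Hence, as the domain grows, the best such model has loss $g_W(p)-g_\infty(p)$.

**Definition 2.2** (Locality loss). *A* window of size $R$ *is a cube with $R$ sites per side which contains $0$. Set $L_W=g_W-g_\infty$ and*

$$L_R(p)=\min_WL_W(p),\qquad \bar L_R=\min_W\int_0^1L_W(p)\,\mathrm dp,$$

*where the minima run over the windows of size $R$.*

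Our lower bounds apply to every window, so also to centred ones. Our upper bounds apply to the centred window of size $2R-1$, which contains all windows of size $R$.

**Definition 2.3** (Information and deficiency). *With $A_n=\{1,\dots,n\}^d$, define*

$$\mathcal I_n(p)=I(f;y_{S\cap A_n}\mid S),\qquad \Delta_n(p)=p\kappa n^d-\mathcal I_n(p),\qquad s(p)=\int_0^pg_\infty(t)\,\mathrm dt.$$

The deficiency $\Delta_n$ measures how far the data in a cube are from Gaussian white noise.

**Lemma 2.4.** *Let $f\in\mathcal F_\ell$.*

1. *$\mathcal I_n'(p)=\sum_{x\in A_n}g_{A_n-x}(p)$.*
2. *$\mathcal I_n(p)/n^d\to s(p)$, and $s(p)\ge\mathcal I_n(p)/(n+\ell)^d$ for all $n$.*
3. *$\Delta_n$ is nonnegative and convex, and $\Delta_n(0)=0$. For every window $W$ of size $R\le n$,*
$$\Delta_n'(p)\ge(n-R+1)^d\,(\kappa-g_W(p)).$$

*Proof.* See Appendix A. □

## 3 Hashed Processes

We seek a prior which looks like white noise in every window, but has too little entropy to look like white noise globally. Let $K=\{0,\dots,\ell\}^d$.

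**Definition 3.1** (Hashed process). *Let $(U_z)_{z\in\mathbb Z^d}$ be i.i.d. on a finite alphabet $\mathcal U$ with entropy $h$, and let $\Phi\colon\mathcal U^K\to\mathbb R$ be injective. Call $f(x)=\Phi(U_{x+K})$ a* hashed process *with* source entropy $h$.

A hashed process is stationary and has range $\ell$. It also has receptive field size $2\ell$. Indeed, exact values of $f$ on a set $B$ reveal $U$ on $B+K$ and leave the rest of $U$ i.i.d. For targets $A$, only the revealed symbols in $A+K$ matter, and these come from points of $B$ within distance $\ell$ of $A$.

The values in $A_n$ depend on $(n+\ell)^d$ source symbols. Hence $\mathcal I_n(p)\le h(n+\ell)^d$, and Lemma 2.4.(2) gives

$$s(p)\le h.\tag{3.1}$$

A finite cube can draw on more entropy per site than the whole lattice, by a factor $(1+\ell/n)^d$. Our main technical result says that a good $\Phi$ uses nearly all of this surplus, even in very large cubes.

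**Proposition 3.2** (Hashed processes are locally white). *Fix $d$, $\sigma$, $\alpha\in(0,1)$, and $h_0\in(0,\kappa]$. There exist $c,C>0$ such that the following holds for all $\ell\ge1/c$ and $h\in[h_0,\kappa]$. Call $(n,p)\in\mathbb N\times[0,1]$* admissible *if $\ell\le n\le e^{c\ell}$ and*

$$p\kappa\le h\big[1+(1-\alpha)\big((1+\ell/n)^d-1\big)\big].\tag{3.2}$$

*For any two admissible pairs, there is a hashed process $f\in\mathcal F_\ell$ with source entropy $h$ such that, for both pairs,*

$$\Delta_n(p)\le\begin{cases}Cn/\ell&\text{if }d=1,\\ C&\text{if }d\ge2.\end{cases}$$

*Proof.* See Appendix B. □

The dimension enters through fluctuations. The information observed in a region of side $n$ fluctuates by $n^{d/2}$, whereas the surplus is of order $\ell n^{d-1}$. On the line, the fluctuations catch up at $n\approx\ell^2$. In higher dimensions, they stay below the surplus at exponentially large scales, simultaneously for regions of all shapes.

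## 4 Random Context Densities

The synthetic experiments of Bruinsma (2022, Section 6.2) draw the number of context points uniformly. On a grid, this corresponds to drawing $p$ uniformly, and the relevant loss is $\bar L_R$.

**Theorem 4.1** (Worst-case loss at a random density).

1. *For all $\ell,R\ge1$ and $f\in\mathcal F_\ell$,*
$$\bar L_R\le\kappa\big(1-(1+\ell/R)^{-d}\big)\le\kappa d\ell/R.$$
2. *For every $\eta>0$, there is $c=c(d,\sigma,\eta)>0$ with the following property. Let $R\ge\ell\ge1/c$. Suppose that $R\le c\ell^2$ if $d=1$, and that $R\le e^{c\ell}$ if $d\ge2$. Then some hashed process $f\in\mathcal F_\ell$ satisfies*
$$\bar L_R\ge(1-\eta)\,\kappa\big(1-(1+\ell/R)^{-d}\big).$$

*Proof.* See Appendix C. □

Part (1) gives a decay condition which every finitely dependent stationary prior satisfies. Part (2) shows that it cannot be improved uniformly in $\ell$, even by a constant factor. For $d\ge2$, a range of order $\log R$ already suffices to come within a factor $1-\eta$ of the bound.

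## 5 Fixed Context Densities

The average over $p$ in Theorem 4.1.(1) is essential. The entire loss can be concentrated on an interval of densities of width of order $\ell/R$, and this interval can be placed anywhere in $(0,1)$.

**Theorem 5.1** (Lower bound at a fixed density). *Fix $d$, $\sigma$, and $p\in(0,1)$. There exist $c,C>0$ such that, whenever $1/c\le\ell\le R\le e^{c\ell}$, some hashed process $f\in\mathcal F_\ell$ satisfies*

$$g_W(p)\ge\kappa-C\omega\ \text{ for all windows $W$ of size $R$},\qquad g_\infty(p)\le C\omega.$$

*Here $\omega=R/\ell^2$ if $d=1$ and $\omega=1/\ell$ if $d\ge2$. In particular, $L_R(p)\ge\kappa-2C\omega$.*

*Proof.* See Appendix D. □

On the line, the scale $\ell^2$ is the right one.

**Theorem 5.2** (Upper bound on the line). *For $d=1$, $p\in(0,1)$, all $\ell,R\ge1$, and all $f\in\mathcal F_\ell$,*

$$L_R(p)\le\frac{2\kappa}{\sqrt{p(1-p)}}\Big(\frac{\ell^2}{R}\Big)^{1/4}.$$

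*Proof.* See Appendix D. □

Theorem 5.1 also limits spatial generalisation. Consider the model which ignores its context and predicts the Gaussian with the mean and variance of $y_0$. On a domain $A$, its expected loss is $\frac12\log(1+\operatorname{var}f(0)/\sigma^2)-g_A(p)$. For the prior of Theorem 5.1, this is at most $C\omega$ at every target in a training domain of side $R$. As the domain grows, it converges to at least $\kappa-2C\omega$.

Thus, for $d\ge2$, a near-optimal training objective on a domain exponentially larger than the receptive field of $f$ need not carry over to larger domains. This is consistent with Theorem 5.7 by Bruinsma (2022), whose hypothesis on the receptive field of $\pi_f$ fails here.

## 6 Polynomial Decay for a Single Prior

The priors above vary with $R$. We now fix one prior and let $R\to\infty$. Let $U$ consist of i.i.d. uniform bits on $\mathbb Z^2$, and set

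$$F_i(x)=U_x+U_{x+e_i}\bmod2,\qquad f(x)=\tfrac13\big(F_1(x)+2F_2(x)\big).\tag{6.1}$$

This process takes four values and lies in $\mathcal F_1$. For $d\ge3$, place independent copies on the planes parallel to the first two axes.

**Theorem 6.1** (A prior with polynomial decay). *Let $d\ge2$ and $\sigma\le1/18$. For the process (6.1), $\bar L_R\ge1/(6R^2)$ for all sufficiently large $R$.*

*Proof.* See Appendix E. □

The proof compares the plane with a torus which agrees with it on the window, but carries one extra bit.

## 7 Conclusion

Under observation noise, a finite receptive field of the prior gives only a weak guarantee for the posterior prediction map. With a uniformly random context density, the guarantee is $\kappa(1-(1+\ell/R)^{-d})$, and this is asymptotically exact over a wide range of $R$. With a fixed density, the worst-case receptive field is quadratic in $\ell$ on the line and at least exponential in higher dimensions.

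Our results concern gridded inputs and single targets. The upper bounds allow arbitrary predictive distributions, and the hashed processes are obtained by a probabilistic argument. Two gaps remain for $d\ge2$. At a fixed density, we have no upper bound to match Theorem 5.1. For fixed $\ell$, small noise, and $R\to\infty$, we only place the worst case of $\bar L_R$ between the orders $R^{-2}$ and $R^{-1}$.

## A Proofs for Section 2

*Proof of Lemma 2.4.* (1): For a function $G$ on the subsets of a finite set $A$, differentiating the polynomial $\mathbb E\,G(S\cap A)$ gives

$$\frac{\mathrm d}{\mathrm dp}\mathbb E\,G(S\cap A)=\sum_{x\in A}\mathbb E\big[G((S\cap A)\cup\{x\})-G((S\cap A)\setminus\{x\})\big].\tag{A.1}$$

Apply this to $G(B)=I(f;y_B)=\mathbb H(y_B)-|B|\,\mathbb H(\varepsilon_0)$ and use stationarity.

(2): For every finite $W$, the fraction of $x\in A_n$ with $W\subseteq A_n-x$ tends to one. Hence $\mathcal I_n'/n^d\to g_\infty$ boundedly, which gives the limit. The cube $A_{m(n+\ell)}$ contains $m^d$ translates of $A_n$ which are more than $\ell$ apart. Their observations are mutually independent, so $\mathcal I_{m(n+\ell)}\ge m^d\mathcal I_n$. Divide by $m^d(n+\ell)^d$ and let $m\to\infty$.

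(3): By (1), $\Delta_n'=\sum_x(\kappa-g_{A_n-x})$. Every term is nonnegative and nondecreasing in $p$. For the $(n-R+1)^d$ points $x$ with $x+W\subseteq A_n$, the term is at least $\kappa-g_W$. □

## B Proofs for Section 3

A *run* of a finite set $T\subseteq\mathbb Z^d$ is a maximal sequence of consecutive points of $T$ in a coordinate direction. Let $\operatorname{per}(T)$ be the number of runs, summed over all $d$ directions. For an array $w$ on a cube $A$ and $\lambda>0$, define

$$M_\lambda(w)=\max_{T\subseteq A}\Big[\sum_{x\in T}w_x-\lambda\operatorname{per}(T)\Big]\ge0.$$

**Lemma B.1.** *Let $(w_x)_{x\in A_n}$ be i.i.d. with mean zero. Suppose that $\mathbb Ee^{tw_x}\le e^{\beta t^2}$ for $|t|\le1/\beta$, where $\beta\ge1$. Then*

$$\mathbb EM_\lambda(w)\le\begin{cases}\beta n/\lambda&\text{if }d=1,\\ 16\beta n^{d+1}e^{-\lambda/(2\beta)}&\text{if }d\ge2.\end{cases}$$

*Proof.* Let $d=1$. Set $X_j=w_1+\dots+w_j$, and let $N_u$ count the upcrossings of $[u,u+\lambda]$ by $X_0=0,X_1,\dots,X_n$. A run $(a,b]$ contributes $X_b-X_a-\lambda$. This is at most the length of $\{u:X_a\le u,\ X_b\ge u+\lambda\}$, so $M_\lambda\le\int N_u\,\mathrm du$. By Doob's upcrossing inequality,

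$$\lambda\,\mathbb EM_\lambda\le\int\big[\mathbb E(X_n-u)_+-(-u)_+\big]\,\mathrm du=\tfrac12\mathbb EX_n^2\le\beta n.$$

Let $d\ge2$. We use the Pólya urn flow (Levin and Peres, 2010) in the first two coordinates. From $(i,j)$ with $i,j\ge0$ and $i+j=m$, it sends $\frac{i+1}{(m+1)(m+2)}$ to $(i+1,j)$ and $\frac{j+1}{(m+1)(m+2)}$ to $(i,j+1)$. Its divergence is one at the origin and zero elsewhere.

Translate this flow to every $x\in A_n$, multiply by $w_x$, and sum. The result is a flow $\varphi$ with divergence $w$. Thus $\sum_Tw_x$ is the net flow out of $T$, which passes through at most $2\operatorname{per}(T)$ edges. Therefore

$$M_\lambda(w)\le\sum_e(|\varphi_e|-\lambda/2)_+,$$

where $e$ runs over the at most $4n^d$ edges in the first two directions which touch $A_n$.

Every $\varphi_e$ is a linear combination of the $w_x$. Its coefficients lie in $[0,1]$, and their squares sum to at most $\sum_{m=0}^{2n-2}(m+1)/(m+2)^2\le\log(2n)$. Hence $\mathbb Ee^{\pm\varphi_e/\beta}\le2n$. Conclude with $u_+\le\beta e^{u/\beta}$. □

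*Proof of Proposition 3.2.* Constants depend only on $d,\sigma,\alpha,h_0$. For any constants $a,b>0$, we have $n^ae^{-b\ell}\le1$ once $c$ is small enough. We use this repeatedly.

**Step 1: a random hash function.** Fix an alphabet of size $q$ with $\log q>\kappa$. Choose $\mu=(1-(q-1)\nu,\nu,\dots,\nu)$ with $\nu\le1/q$ and entropy $h$. Since $h\ge h_0$, all its probabilities lie in $[\nu_0,1-\nu_0]$ for a constant $\nu_0>0$. We also write $\mu$ for its product measures. Let $U\sim\mu$, and let the values of $\Phi$ be i.i.d. standard Gaussian. Then $\Phi$ is almost surely injective.

Fix an admissible pair $(n,p)$. Write $A=A_n$, restrict $S$ to $A$, and restrict $U$ to $A+K$. Define

$$\Lambda(v,y)=\frac{\mathcal N(y\mid v,\sigma^2)}{\mathcal N(y\mid0,1+\sigma^2)},\qquad Z=\sum_{u\in\mathcal U^{A+K}}\mu(u)\prod_{x\in S}\Lambda\big(\Phi(u_{x+K}),y_x\big).$$

Given $\Phi$ and $S$, this is the likelihood ratio of $y_S$ with respect to white noise of variance $1+\sigma^2$. So $\mathbb E[\log Z\mid\Phi]\ge0$. Expanding the logarithm gives

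$$\Delta_n(p)=\mathbb E[\log Z\mid\Phi]+pn^d\,\frac{1-m_\Phi}{2(1+\sigma^2)},\qquad m_\Phi=\mathbb E[f(0)^2\mid\Phi].\tag{B.1}$$

We will bound $\mathbb E\log Z$.

**Step 2: discarding irregular sources.** Set $k=\lfloor\ell/2\rfloor$ and $\lambda=\alpha h_0k/(4d)$. Call $u$ *regular* if its patterns on the translates of $\{0,\dots,k\}^d$ inside $A+K$ are all different.

For two given translates to agree, every symbol in the lexicographically later one must equal an earlier symbol. Exposing $U$ in lexicographic order therefore shows that

$$\mathbb P(U\text{ is not regular})\le(2n)^{2d}(1-\nu_0)^k.\tag{B.2}$$

For regular $u$, set $M(u)=M_\lambda\big((h+\log\mu(u_z))_{z\in A+K}\big)$. Otherwise set $M(u)=\infty$. Let $Z_*$ be the part of the sum $Z$ with $M(u)\le M(U)$.

Given $(\Phi,S,y_S)$, the ratio $Z_*/Z$ is the conditional distribution function of $M(U)$, evaluated at $M(U)$. It is therefore stochastically at least uniform on $[0,1]$, and

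$$\mathbb E\log Z\le1+\mathbb E\log Z_*.$$

We have $\log\Lambda(v,y)\le\kappa+y^2/(2(1+\sigma^2))$. Given $U$, every $y_x$ is $\mathcal N(0,1+\sigma^2)$. So irregular $U$ contribute at most $n^d(\kappa+\frac12)$ times (B.2) to $\mathbb E\log Z_*$, which is bounded by a constant.

Henceforth let $U$ be regular. Then every $u$ in $Z_*$ is regular. Moreover, given $U$, the values $(f(x))_{x\in A}$ are i.i.d. standard Gaussian.

**Step 3: the geometry of matches.** For regular $u$, let $T$ be the set of $x\in A$ such that $u_{x+K}=U_{\tau(x)+K}$ for some $\tau(x)\in A$. The point $\tau(x)$ is unique because $U$ is regular, and $\tau$ is injective because $u$ is regular. Call $(T,\tau)$ the *match* of $u$. Set

$$V=T+K,\qquad b=|V\setminus T|,\qquad T_0=\{x\in T:\tau(x)=x\},\qquad T_1=T\setminus T_0.$$

Suppose that $x$ and $x+je_i$ lie in $T$, with $1\le j\le k$. The cubes $x+K$ and $x+je_i+K$ share a translate of $\{0,\dots,k\}^d$. Regularity of $U$ forces $\tau(x+je_i)=\tau(x)+je_i$. The two cubes cover those of all intermediate points, so these points also lie in $T$.

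Consequently, $\tau(x)-x$ is constant on every run of $T$, and every run is followed by $k$ points of $V\setminus T$. Also, the last $\ell$ points of a run of $V$ do not lie in $T$. Counting in each direction gives

$$\operatorname{per}(T_0)+\operatorname{per}(T_1)=\operatorname{per}(T)\le db/k,\qquad\operatorname{per}(V)\le db/k.\tag{B.3}$$

A match is determined by its at most $b/k$ runs in the first direction. Each is specified by its first point, the image of that point, and its length. Hence

$$\#\{\text{matches with a given }b\}\le(1+n^{2d+1})^{b/k}.\tag{B.4}$$

Finally, build $V$ from $T$ by adding the segments $\{0,\dots,\ell\}e_i$ one direction at a time. At step $i$, every nonempty line in direction $i$ has at most $n$ points and gains at least $\ell$. So $b\ge((1+\ell/n)^d-1)|T|$, and (3.2) gives

$$p\kappa|T|-h|V|=(p\kappa-h)|T|-hb\le-\alpha h_0b.\tag{B.5}$$

**Step 4: the weight of a match.** Condition on $U$, $S$, $f|_A$, and $y_A$. For $x\in A\setminus T$, the values $\Phi(u_{x+K})$ are still independent standard Gaussians, so their factors in $Z_*$ average to one. Three factors remain.

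First, the match determines $u$ on $V$. By the definition of $M$, the sources in $Z_*$ with a given match have total probability at most

$$\exp\big(-h|V|+\lambda\operatorname{per}(V)+M(U)\big).\tag{B.6}$$

Second, let $w_x=\mathbb 1_S(x)\log\Lambda(f(x),y_x)-p\kappa$ and $M'=M_\lambda(w)$. Then

$$\prod_{x\in S\cap T_0}\Lambda(f(x),y_x)\le\exp\big(p\kappa|T_0|+\lambda\operatorname{per}(T_0)+M'\big).\tag{B.7}$$

Third, let $\Xi_{T,\tau}=\prod_{x\in S\cap T_1}\Lambda(f(\tau(x)),y_x)$. We bound its mean given only $U$ and $S$. Averaging over the noise turns the factor at $x$ into $\Gamma(f(x),f(\tau(x)))$, where

$$\Gamma(v,v')=\int\frac{\mathcal N(y\mid v,\sigma^2)\,\mathcal N(y\mid v',\sigma^2)}{\mathcal N(y\mid0,1+\sigma^2)}\,\mathrm dy.$$

This is the density of two standard Gaussians with correlation $\rho=1/(1+\sigma^2)$, relative to two independent ones. By Mehler's formula, it is a symmetric Markov kernel with eigenvalues $1,\rho,\rho^2,\dots$.

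The arrows $x\to\tau(x)$ for $x\in S\cap T_1$ form disjoint paths and cycles, without loops. A path has mean one. A cycle of length $j\ge2$ has mean

$$\operatorname{tr}\Gamma^j=(1-\rho^j)^{-1}\le(1-\rho)^{-1}=e^{2\kappa}\le e^{j\kappa}.$$

With $M''=M_\lambda(\kappa(\mathbb 1_S-p))$, it follows that

$$\mathbb E[\Xi_{T,\tau}\mid U,S]\le e^{\kappa|S\cap T_1|}\le\exp\big(p\kappa|T_1|+\lambda\operatorname{per}(T_1)+M''\big).\tag{B.8}$$

**Step 5: summing over matches.** By Jensen's inequality, (B.6), and (B.7),

$$\mathbb E[\log Z_*\mid U,S,f|_A,y_A]\le M(U)+M'+\log\sum_{(T,\tau)}e^{-h|V|+\lambda\operatorname{per}(V)+p\kappa|T_0|+\lambda\operatorname{per}(T_0)}\,\Xi_{T,\tau}.$$

The set of matches depends only on $U$. Apply Jensen's inequality to the last term, now given $(U,S)$. By (B.8), (B.3), (B.5), and (B.4), its conditional mean is at most

$$M''+\log\sum_{b\ge0}(1+n^{2d+1})^{b/k}\,e^{-\alpha h_0b+2d\lambda b/k}\le M''+\log\sum_{b\ge0}e^{-\alpha h_0b/4}.$$

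Here we used $2d\lambda/k=\alpha h_0/2$ and took $c$ small enough.

It remains to bound the means of $M(U)$, $M'$, and $M''$ on the event that $U$ is regular. Since $M_\lambda\ge0$, we may drop this event from the mean of $M_\lambda((h+\log\mu(U_z))_z)$. This array and the array defining $M''$ are i.i.d., centred, and uniformly bounded. Given a regular $U$, the array $w$ is i.i.d., centred, and uniformly subexponential, because

$$\log\Lambda(f(x),y_x)=\kappa+\frac{y_x^2}{2(1+\sigma^2)}-\frac{\varepsilon_x^2}{2\sigma^2}.$$

Lemma B.1 applies to all three, on cubes of side at most $2n$ and with $\lambda$ of order $\ell$. Therefore $\mathbb E\log Z\le Cn/\ell$ if $d=1$, and $\mathbb E\log Z\le C$ if $d\ge2$.

**Step 6: fixing the hash function.** Let $X=m_\Phi-1=\sum_{v\in\mathcal U^K}\mu(v)(\Phi(v)^2-1)$. Then $\mathbb EX^2\le2(1-\nu_0)^\ell$. By (B.1), $\mathbb E|\Delta_n(p)|$ satisfies the same bounds as $\mathbb E\log Z$, with a larger constant.

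As a centred weighted sum of independent $\chi_1^2$ variables, $X$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(X\le0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60}.$$

For each of the two admissible pairs, $|\Delta_n(p)|$ exceeds $240$ times its mean with probability at most $1/240$. Hence some injective $\Phi$ has $m_\Phi\le1$ and satisfies both bounds. □

## C Proofs for Section 4

*Proof of Theorem 4.1.* Write $\theta=(1+\ell/R)^d$.

(1): The windows of size $R$ are the sets $A_R-x$ with $x\in A_R$. By Lemma 2.4,

$$\bar L_R\le\frac1{R^d}\sum_{x\in A_R}\int_0^1L_{A_R-x}(p)\,\mathrm dp=\frac{\mathcal I_R(1)}{R^d}-s(1)\le\Big(1-\frac1\theta\Big)\frac{\mathcal I_R(1)}{R^d}\le\kappa\Big(1-\frac1\theta\Big).$$

(2): Choose $\alpha\in(0,1)$ such that $\gamma=(1-\alpha)(1+2\alpha)^{-d}\ge1-\eta/2$. Set

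$$n=R+\lceil\alpha R\rceil,\qquad\Theta=1+(1-\alpha)\big((1+\ell/n)^d-1\big),\qquad h=\kappa/\Theta.$$

Then $h\ge h_0=2^{-d}\kappa$. For small $c$, the pair $(n,1)$ is admissible and $n\le(1+2\alpha)R$. Take $f$ from Proposition 3.2. By Lemma 2.4.(3) and (3.1), every window of size $R$ satisfies

$$\int_0^1L_W(p)\,\mathrm dp\ge\kappa-\frac{\Delta_n(1)}{(\alpha R)^d}-h.$$

Since $\Theta\le\theta$ and $\Theta-1\ge\gamma(\theta-1)$, we have $\kappa-h\ge\gamma\kappa(1-1/\theta)$. The error term is $O(1/\ell)$ if $d=1$ and $O(R^{-2})$ if $d\ge2$. Since $1-1/\theta\ge\ell/(2R)$, the relative error is $O(R/\ell^2)$ or $O(1/(\ell R))$, respectively. It is below $\eta/2$ for small $c$. □

## D Proofs for Section 5

*Proof of Theorem 5.1.* Set

$$a=\tfrac1{16}\min(p,1-p),\qquad\delta=a\ell/R,\qquad h=(p-\delta)\kappa,\qquad N=\ell R.$$

Take $\alpha=\frac12$ and $h_0=p\kappa/2$. For small $c$, the pairs $(2R,p+\delta)$ and $(N,p-\delta)$ are admissible. For the first pair, (3.2) follows from $2\delta\le(p-\delta)\ell/(4R)$. Take $f$ from Proposition 3.2.

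By Lemma 2.4.(3), every window of size $R$ satisfies

$$\kappa-g_W(p)\le\frac{\Delta_{2R}'(p)}{R^d}\le\frac{\Delta_{2R}(p+\delta)}{\delta R^d}=\frac{\Delta_{2R}(p+\delta)}{a\ell R^{d-1}}\le C\omega.$$

By Lemma 2.4.(2),

$$s(p-\delta)\ge\frac{hN^d-\Delta_N(p-\delta)}{(N+\ell)^d}\ge h-\frac{hd}{R}-\frac{\Delta_N(p-\delta)}{N^d}.$$

Since $g_\infty$ is nonincreasing and $s(p)\le h$,

$$g_\infty(p)\le\frac{s(p)-s(p-\delta)}{\delta}\le\frac{hd}{a\ell}+\frac{R\,\Delta_N(p-\delta)}{a\ell N^d}\le C\omega.\qquad\square$$

*Proof of Theorem 5.2.* By Theorem 4.1.(1), some window $W$ of size $R$ has $\int_0^1L_W\le\kappa\ell/R$.

The value $g_W(t)$ is the mean of a $[0,\kappa]$-valued function of $R-1$ independent $\operatorname{Ber}(t)$ variables. Its derivative is the covariance of that function with their sum, divided by $t(1-t)$. Hence

$$|g_W'(t)|\le\frac\kappa2\sqrt{\frac{R}{t(1-t)}}.$$

On $[p,(1+p)/2]$, this is at most $B=2\kappa\sqrt R/(p(1-p))$. Since $g_\infty$ is nonincreasing, $L_W(t)\ge L_W(p)-B(t-p)$ on that interval. Moreover, $L_W(p)/B\le(1-p)/2$. Integrating over $[p,p+L_W(p)/B]$ gives $L_W(p)^2/(2B)\le\kappa\ell/R$, which proves the claim. □

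## E Proofs for Section 6

*Proof of Theorem 6.1.* Observations in other planes are independent of those in the plane through $0$, so assume that $d=2$. Set $r=R-1\ge1$, $W=\{-r,\dots,r\}^2$, and $\partial W=\{x:\|x\|_\infty=r\}$. The square $W$ contains every window of size $R$, so it suffices to bound $\int_0^1L_W$ from below.

**Step 1: counting bits.** The field $F=(F_1,F_2)$ satisfies

$$F_1(x)+F_2(x+e_1)+F_1(x+e_2)+F_2(x)=0\bmod2.\tag{E.1}$$

The edges $\{x,x+e_i\}$ with $x\in A_m$ form a connected planar graph with $m^2+2m$ vertices, whose bounded faces are unit squares. Hence $F|_{A_m}$ is uniform on the solutions of the constraints (E.1) inside $A_m$, and its entropy is $(m^2+2m-1)\log2$. Every constraint involves sites at mutual distance at most one. Therefore the two sides of $\partial W$ are independent given $F|_{\partial W}$.

On the torus of side $n=2R$, let $F$ instead be uniform on all solutions of (E.1). The $n^2$ constraints have exactly one linear relation, so the entropy is $(n^2+1)\log2$. The restriction to $W$ has the same law as in the plane. Indeed, restriction is linear and preserves the constraints inside $W$. It is also onto their solutions, because $W\cup(W+e_1)\cup(W+e_2)$ embeds in the torus.

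**Step 2: comparing the torus with the plane.** Let $S$ have density $t$, and let $\mathcal D=(S,y_W,F|_{S\cap W\setminus\{0\}})$. Define

$$e(t)=\mathbb H(F(0)\mid\mathcal D),\qquad e^+(t)=\mathbb H(F(0)\mid\mathcal D,F|_{\partial W}).$$

On the torus, apply (A.1) to $B\mapsto I(F;y_B)$ and to $B\mapsto\mathbb H(F|_B\mid y)$. Discarding all conditioning outside $W$ and integrating gives

$$(n^2+1)\log2=I(F;y)+\mathbb H(F\mid y)\le n^2\int_0^1g_W+n^2\int_0^1e.$$

In the plane, apply (A.1) to $B\mapsto\mathbb H(F|_B\mid y_{A_m})$. By the conditional independence in Step 1, every $x$ with $x+W\subseteq A_m$ contributes at least $e^+(t)$. So

$$\mathcal I_m(1)\le(m^2+2m-1)\log2-(m-2r)^2\int_0^1e^+.$$

Letting $m\to\infty$ yields $s(1)\le\log2-\int_0^1e^+$. Combining the two bounds,

$$\int_0^1L_W=\int_0^1g_W-s(1)\ge\frac{\log2}{4R^2}-\int_0^1(e-e^+).\tag{E.2}$$

**Step 3: the last term is exponentially small.** Given $\mathcal D$, let $F'$ be an independent copy of $F|_W$, with corresponding function values $f'$. Regard sites at distance one as adjacent. Let $\mathcal C$ be the component of $0$ in $\{x:F(x)\ne F'(x)\}$, empty if $F(0)=F'(0)$. Let $E$ be the event that $\mathcal C$ meets $\partial W$.

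The conditional law of $F|_W$ is a product of factors on sets of mutually adjacent sites. Exchanging $F$ and $F'$ on $\mathcal C$ is therefore a measure-preserving involution. Outside $E$, it exchanges $F(0)$ and $F'(0)$ and leaves $F|_{\partial W}$ unchanged. So, for every value $v$ and every function $G$ of $(\mathcal D,F|_{\partial W})$ with $|G|\le1$,

$$\big|\mathbb E\big[(\mathbb 1\{F(0)=v\}-\mathbb 1\{F'(0)=v\})\,G\big]\big|\le\mathbb P(E).$$

Maximising over $G$ gives

$$\mathbb E\big|\mathbb P(F(0)=v\mid\mathcal D,F|_{\partial W})-\mathbb P(F(0)=v\mid\mathcal D)\big|\le\mathbb P(E).$$

The function $u\mapsto u\log u$ is $\frac12$-Hölder on $[0,1]$, so $e(t)-e^+(t)\le C\,\mathbb P(E)^{1/2}$ for an absolute constant $C$.

On $E$, the two fields disagree along a self-avoiding path of $r$ sites starting at $0$. There are at most $8^r$ such paths. At a disagreement, $|y_x-f(x)|\ge\frac16$ or $|y_x-f'(x)|\ge\frac16$. One of these alternatives holds on at least half of the path. The pairs $(f,y)$ and $(f',y)$ have the same law on $W$, and $\zeta=\mathbb P(|\varepsilon_0|\ge\frac16)<0.003$ because $\sigma\le1/18$. Therefore, uniformly in $t$,

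$$\mathbb P(E)\le2\cdot8^r\cdot2^r\zeta^{r/2}\le2\,(0.9)^r.$$

The last term of (E.2) is thus exponentially small in $R$. Since $\frac14\log2>\frac16$, the result follows. □

## References

Ashikhmin, A., G. Kramer, and S. ten Brink (2004). "Extrinsic Information Transfer Functions: Model and Erasure Channel Properties". *IEEE Transactions on Information Theory* 50.

Bruinsma, W. P. (2022). "Convolutional Conditional Neural Processes". PhD thesis, University of Cambridge. arXiv:2408.09583.

Dennis, E., A. Kitaev, A. Landahl, and J. Preskill (2002). "Topological Quantum Memory". *Journal of Mathematical Physics* 43.

Han, T. S. and S. Verdú (1993). "Approximation Theory of Output Statistics". *IEEE Transactions on Information Theory* 39.

Imry, Y. and S.-k. Ma (1975). "Random-Field Instability of the Ordered State of Continuous Symmetry". *Physical Review Letters* 35.

Kong, R. (2026). "Spatial Context or Memory? Sizing the Inputs of Neural Surrogates for Partially Observed Fields". arXiv:2610.12723.

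Levin, D. A. and Y. Peres (2010). "Pólya's Theorem on Random Walks via Pólya's Urn". *American Mathematical Monthly* 117.

Rebeschini, P. and R. van Handel (2015). "Phase Transitions in Nonlinear Filtering". *Electronic Journal of Probability* 20. arXiv:1401.6450.

Sang, S. and T. H. Hsieh (2025). "Stability of Mixed-State Quantum Phases via Finite Markov Length". *Physical Review Letters* 134.

Sharan, V., S. Kakade, P. Liang, and G. Valiant (2018). "Prediction with a Short Memory". *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Sigrist, F. (2026). "Neural Vecchia Processes". arXiv:2612.39732.

van den Berg, J. (1993). "A Uniqueness Condition for Gibbs Measures, with Application to the 2-Dimensional Ising Antiferromagnet". *Communications in Mathematical Physics* 152.

Wyner, A. D. (1975). "The Common Information of Two Dependent Random Variables". *IEEE Transactions on Information Theory* 21.

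Young, R. (2026). "Characterizing the Representational Capacity of Neural Processes". arXiv:2605.24210.
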